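# A Short Proof of Global Convergence for a Descent Family of Three–Term Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khoshsimaye-Bargard and Ashrafi proposed a family of three–term conjugate gradient methods with $|\beta_k|\le\beta_k^{FR}$, whose third term is switched on or off according to the sign of $g_{k+1}^Tg_k$. We give a short, self-contained proof of their convergence theorem under their hypotheses: a bounded level set, a Lipschitz continuous gradient, and the strong Wolfe line search with $\sigma<\frac12$. The third term is grouped with the gradient, and expanding one square gives a recurrence valid at every iteration. The proof covers any pattern of switching and also yields an explicit bound on the smallest gradient norm.

**Key words:** *unconstrained optimization, three–term conjugate gradient method, strong Wolfe line search, global convergence*

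**Mathematics Subject Classification:** *49M37, 90C06, 90C30*

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Conjugate gradient (CG) methods generate iterates $x_{k+1}=x_k+\alpha_kd_k$, classically with $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The step length $\alpha_k>0$ satisfies the strong Wolfe conditions if

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1.2}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.3}$$

Throughout, $0<\delta<\sigma<\frac12$.

Fletcher and Reeves [3] chose $\beta_k^{FR}=\|g_{k+1}\|^2/\|g_k\|^2$. Al–Baali [1] proved that, under standard assumptions on $f$, their method with this line search gives $\liminf_{k\to\infty}\|g_k\|=0$. Gilbert and Nocedal [4] extended his argument to all parameters with

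$$|\beta_k|\le\beta_k^{FR}.\tag{1.4}$$

Recently, Lucambio Pérez and Prudente [6] treated two–term methods with $0\le\beta_k\le\beta_k^{FR}$ in vector optimization, where the growth of the directions is controlled through the decrease of the objective.

A third term can be used to force the identity $g_k^Td_k=-\|g_k\|^2$, as in the method of Zhang, Zhou and Li [9] and the general family of Narushima, Yabe and Ford [7]. Khoshsimaye-Bargard and Ashrafi [5] use a direction of this kind when $g_{k+1}^Tg_k\le0$, and the two–term direction otherwise. Their main result [5, Theorem 3.6] states that (1.2)–(1.4), a bounded level set and a Lipschitz continuous gradient imply $\liminf_{k\to\infty}\|g_k\|=0$.

The only earlier proof known to us is the one in [5], which has a separate argument for each kind of direction. The first uses the norm of an oblique projection, a contraction argument from [9], and a lemma of Dai and Liao [2]. The second derives $\sum\|d_k\|^{-2}<\infty$ from the Zoutendijk condition [10]. That proof also leaves three points open:

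- Each argument applies its inequality at all large $k$, whereas the sign of $g_{k+1}^Tg_k$ may change infinitely often.
- The first argument uses $\alpha_kd_k\to0$, which is obtained in [9] from a different line search and is not derived for (1.2)–(1.3).
- The second argument needs $\sum\|d_k\|^{-2}=\infty$ to reach a contradiction, and this is not established in that case.

We prove the full theorem with one induction and one recurrence. The outline is Al–Baali's [1], in the form given in [4]. What we add is the observation that the third term does not disturb it. That term is a combination of $g_k$ and $g_{k+1}$ with bounded coefficients, and the line search bounds the inner products of *both* vectors with $\beta_kd_k$, however long $d_k$ is. So the third term contributes only an additive constant to $\|d_{k+1}\|^2$. No projection norm, smallness of the steps or auxiliary convergence theorem is needed.

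Section 2 recalls the method, Section 3 contains the proof, and Section 4 concludes.

## 2 The Family of Three–Term Conjugate Gradient Methods

The search directions of [5] are

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k,\tag{2.1}$$

where

$$\nu_k=\begin{cases}\beta_k\dfrac{g_{k+1}^Td_k}{g_{k+1}^Ty_k},&g_{k+1}^Tg_k\le0,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{2.2}$$

In the first branch, the denominator satisfies

$$g_{k+1}^Ty_k=\|g_{k+1}\|^2-g_{k+1}^Tg_k\ge\|g_{k+1}\|^2,\tag{2.3}$$

so $\nu_k$ is defined whenever $g_{k+1}\ne0$.

**Algorithm 2.1.** (TTCG method [5])

**Step 0.** Take $x_0\in\mathbb R^n$ and $0<\delta<\sigma<\frac12$. Stop if $g_0=0$. Otherwise put $d_0=-g_0$ and $k=0$.

**Step 1.** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2) and (1.3). Stop if $g_{k+1}=0$.

**Step 2.** Take any $\beta_k$ satisfying (1.4), and form $d_{k+1}$ from (2.1) and (2.2).

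**Step 3.** Increase $k$ by one and return to Step 1.

The stopping test in [5] is $\|g_k\|_\infty<\varepsilon$. This only truncates the sequence above, and we return to it in Remark 3.5.

## 3 Global Convergence Property

We work under the hypotheses of [5].

**Assumption 3.1.** The set $\mathcal L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\mathcal L_0$.

Since $\mathcal L_0$ is compact, the numbers $f_*=\min_{\mathcal L_0}f$ and $\gamma=\max_{\mathcal L_0}\|g\|$ are finite. Put

$$\rho=\frac{\sigma}{1-\sigma}\in(0,1),\qquad\tau=1-\rho=\frac{1-2\sigma}{1-\sigma}.$$

The first lemma is Al–Baali's induction, in which we also record a bound on $\nu_k$.

**Lemma 3.3.** *Every direction generated by Algorithm 2.1 satisfies*

$$\tau\|g_k\|^2\le-g_k^Td_k\le(1+\rho)\|g_k\|^2.\tag{3.1}$$

*Moreover, whenever $d_{k+1}$ is generated,*

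$$|\beta_kg_k^Td_k|\le(1+\rho)\|g_{k+1}\|^2,\qquad|\beta_kg_{k+1}^Td_k|\le\rho\|g_{k+1}\|^2,\qquad|\nu_k|\le\rho.\tag{3.2}$$

*Proof.* Inequality (3.1) holds for $k=0$. Suppose that it holds for some $k$. Then (1.4) gives the first bound in (3.2). The second follows from the first by (1.3), because $\sigma(1+\rho)=\rho$. The third follows from the second by (2.2) and (2.3). Finally,

$$g_{k+1}^Td_{k+1}+\|g_{k+1}\|^2=\beta_kg_{k+1}^Td_k-\nu_kg_{k+1}^Ty_k.$$

By (2.2), the right-hand side is either $0$ or $\beta_kg_{k+1}^Td_k$. Its absolute value is therefore at most $\rho\|g_{k+1}\|^2$, which is (3.1) for $k+1$. □

Thus each $d_k$ is a descent direction. Step 1 can be carried out, because a continuously differentiable function that is bounded below admits a strong Wolfe step along any descent direction [8, Lemma 3.1]. By (1.2), all iterates lie in $\mathcal L_0$, so $\|g_k\|\le\gamma$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. Then Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with*

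$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3.3}$$

*More precisely, if it generates $x_N$ with $N\ge1$, then*

$$\min_{0\le k<N}\|g_k\|^4\le\frac{34L\gamma^2(f_0-f_*)}{\delta\tau^2\ln(N+1)}.\tag{3.4}$$

*Proof.* Write (2.1) as

$$d_{k+1}=\beta_kd_k-v_k,\qquad v_k=(1+\nu_k)g_{k+1}-\nu_kg_k.$$

Since $\rho<1$, the bounds (3.2) give $\|v_k\|\le3\gamma$ and

$$|\beta_kv_k^Td_k|\le2|\beta_kg_{k+1}^Td_k|+|\beta_kg_k^Td_k|\le4\gamma^2.$$

Hence, in either branch of (2.2),

$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2-2\beta_kv_k^Td_k+\|v_k\|^2\le\frac{\|g_{k+1}\|^4}{\|g_k\|^4}\|d_k\|^2+17\gamma^2.\tag{3.5}$$

Let $m=\min_{0\le k<N}\|g_k\|>0$. Dividing (3.5) by $\|g_{k+1}\|^4$ and summing, with $\|d_0\|\le\gamma$, we obtain

$$\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac{17\gamma^2(k+1)}{m^4},\qquad0\le k<N.\tag{3.6}$$

We now use the standard estimate behind the Zoutendijk condition [10]. By (1.3) and Assumption 3.2,

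$$\tfrac12|g_k^Td_k|\le(1-\sigma)|g_k^Td_k|\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

Insert this lower bound for $\alpha_k$ in (1.2), and then apply (3.1) and (3.6):

$$f_k-f_{k+1}\ge\frac{\delta}{2L}\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac{\delta\tau^2}{2L}\frac{\|g_k\|^4}{\|d_k\|^2}\ge\frac{\delta\tau^2m^4}{34L\gamma^2}\cdot\frac1{k+1}.$$

Summing over $0\le k<N$ gives (3.4), since $f_N\ge f_*$ and $\sum_{k<N}\frac1{k+1}\ge\ln(N+1)$. If the algorithm never stops, then every $g_k$ is nonzero, and letting $N\to\infty$ in (3.4) gives (3.3). □

**Remark 3.5.** With the stopping test $\|g_k\|_\infty<\varepsilon$, every step starts from a point where $\|g_k\|\ge\varepsilon$. By (3.4), the method then stops after at most $\exp\big(34L\gamma^2(f_0-f_*)/(\delta\tau^2\varepsilon^4)\big)$ steps. We do not claim that this bound is sharp.

**Remark 3.6.** The condition $g_{k+1}^Tg_k>0$ in the second branch of (2.2) was never used. Lemma 3.3 and Theorem 3.4 therefore remain true if $\nu_k$ is set to zero at any further iterations. Taking $\nu_k=0$ throughout recovers the two–term result of [1, 4].

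## 4 Conclusion

We have proved the convergence theorem of [5] under its original hypotheses: a bounded level set, a Lipschitz continuous gradient, $|\beta_k|\le\beta_k^{FR}$, and strong Wolfe steps with $\sigma<\frac12$. Both kinds of direction obey the single recurrence (3.5), so the three–term family needs only a few lines beyond the classical analysis of the Fletcher–Reeves method. The algorithm is unchanged, and we refer to [5] for numerical experiments.
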